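# Stable approximation of relation functions by deep Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attention head models a relation by an inner product, whose dimension is dictated by the rank of the relation. This work determines what replaces the rank when the approximating network is a whole Transformer, of depth $L$ and width $m$, with multi-layer perceptrons of unlimited size. The cost of a narrow network is its sensitivity, the root mean square norm of its derivative with respect to the values being attended to. It is shown that attention with any continuous relation, having attention matrix $A$, can be approximated to any accuracy with sensitivity $O(\|A\|_F+\|A\|_*/(m\sqrt L))$, where $\|A\|_*$ is the trace norm. For every spectrum and generic singular vectors this is optimal up to the square root of a logarithm, and the full tradeoff with the approximation error is obtained. Consequently, every relation with continuous Hilbert space feature maps is stably approximated by three layers of constant width. For relations of smoothness $s<d/2$ on $[0,1]^d$, the necessary and sufficient size for accuracy $\varepsilon$ is $m\sqrt L\approx\varepsilon^{1-d/(2s)}$. The lower bounds are unconditional, hold for unmasked softmax Transformers of any depth, and apply at constant error to an ordinary attention head on random inputs.

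## 1 Introduction

This paper asks how wide and how deep a Transformer must be in order to attend according to a given relation function. Let $r:\mathcal X\times\mathcal X\to\mathbb R$ be a relation on a space of objects. Given objects $x=(x_1,\dots,x_n)$ carrying values $v=(v_1,\dots,v_n)$, attention with the relation $r$ returns $A(x)v$, where
$$A(x)_{ij}=\frac{\exp r(x_i,x_j)}{\sum_l \exp r(x_i,x_l)}. \tag{1}$$

Altabaa and Lafferty (2024) showed that inner products $\langle\phi(x),\psi(y)\rangle$ of neural networks can approximate any continuous relation. The dimension they need grows without bound as the error $\varepsilon$ decreases. It is set by the spectral decay for a positive-definite kernel, and is of order $\varepsilon^{-d}$ for a Lipschitz relation on $[0,1]^d$. They applied this to retrieving the most relevant element of a context, and asked for sharper bounds and for results on the full distribution of attention weights.

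For a single inner product the growth is unavoidable, because the error is at least the tail of the spectrum (see, e.g., Zhao and Li, 2026). A Transformer has other options. It can move the values of many tokens to one position, combine them there in a multi-layer perceptron (MLP), and repeat. In fact, accuracy alone places no constraint on its width, since a quantized context can be stored in the digits of a real number (Yun et al., 2020). The drawback is that such a network can respond very sharply to small changes of its input. In the spirit of stable nonlinear approximation (Cohen et al., 2022), we therefore ask how sensitive an accurate Transformer of a given width and depth has to be.

Most lower bounds for attention concern one layer (Sanford et al., 2023; Amsel et al., 2024; Yu et al., 2025). Chen et al. (2024) treat several layers under a causal mask and finite precision. They also show that comparable bounds for explicit discrete tasks without the mask would give new circuit lower bounds. Dooley et al. (2026) bound the VC dimension of real-valued Transformers of a fixed size, and Yu et al. (2026) propose a surrogate model that predicts the cost of deep ones. Furuya et al. (2026) study approximation by Transformers that are Lipschitz by construction.

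Closest in spirit is the law of robustness of Bubeck and Sellke (2021), by which a network with few parameters needs a large Lipschitz constant to fit noisy data. Here the number of parameters is unlimited. We count instead the parameters of a single Jacobian, an idea with roots in work on superpositions (Vitushkin, 1954) and on linear circuits (Valiant, 1977). The results can be summarized as follows.

***Sensitivity and the trace norm.*** Write $\|A\|_F$ for the Frobenius norm and $\|A\|_*$ for the sum of the singular values. For every relation, a Transformer of depth $L\ge3$ and width $m$ above an absolute constant attains error arbitrarily close to $\varepsilon$ with sensitivity of order
$$\min_{\|A'-A\|_F\le\varepsilon}\Big(\|A'\|_F+\frac{\|A'\|_*}{m\sqrt L}\Big). \tag{2}$$
When the singular vectors are generic, no Transformer does better by more than the square root of a logarithm, whatever the spectrum. Thus a Transformer is worth an inner product of dimension about $Lm^2$. Beyond that dimension, the cost is determined by the trace norm of the relation.

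***Kernels and smoothness.*** Relations with continuous Hilbert space feature maps, the class that Altabaa and Lafferty connect to reproducing kernels, are approximated with bounded sensitivity at constant width and depth. For relations of Hölder smoothness $s$ on $[0,1]^d$ there is a transition at $s=d/2$. Above it, constant width and depth suffice. Below it, the optimal sensitivity in the worst case over relations and context lengths is
$$1+\frac{\varepsilon^{1-d/(2s)}}{m\sqrt L},$$
again up to the square root of a logarithm.

***Standard attention heads.*** On a random context, any Transformer that approximates one scaled dot-product head of dimension $d\le n$ to a fixed constant error has sensitivity at least about $\sqrt{d/(Lm^2)}$.

## 2 Approximation of attention by narrow Transformers

In this section we prove that (2) can be attained. Throughout, $n\ge3$, and $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

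**Preliminaries: Transformers.** A Transformer $T$ of width $m$ and depth $L$ starts from states $h_i^0=f_i^0(x_i,v_i)\in\mathbb R^m$. In layer $\ell$, each head has matrices $W_Q,W_K,W_V$ and returns at position $i$ the vector
$$\sum_j\alpha_{ij}W_Vh_j^{\ell-1},\qquad \alpha_{ij}=\frac{e^{z_{ij}}}{\sum_l e^{z_{il}}},\qquad z_{ij}=\langle W_Qh_i^{\ell-1},W_Kh_j^{\ell-1}\rangle .$$
The heads of a layer together have at most $m$ query rows, $m$ key rows and $m$ value rows. Their outputs are concatenated into $o_i^\ell$, and
$$h_i^\ell=f_i^\ell(h_i^{\ell-1},o_i^\ell)\in\mathbb R^m .$$
The output $T(x,v)_i$ is the first coordinate of $h_i^L$.

The tokenwise maps $f_i^\ell$ are arbitrary and may depend on the position. Up to a constant factor in $m$, they absorb positional encodings, residual connections, normalization, and MLPs of any size. We say that $T$ has *magnitude* at most $B$, where $B\ge3$, if:

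- all entries of the states and of the matrices $W_Q,W_K,W_V$ are at most $B$ in absolute value;
- the maps $f_i^0(x_i,\cdot)$ and $f_i^\ell$, $\ell\ge1$, are $B$-Lipschitz on the inputs they receive.

The magnitude enters our lower bounds only through
$$\Gamma=\log(nmL\log B).$$

**Preliminaries: error and sensitivity.** The values $v$ are uniform on $\Omega=[-\sqrt3,\sqrt3]^n$, so that $\mathbb E\,vv^\top=I$. We write $\nabla$ for the Jacobian in $v$, and $\|\cdot\|_{L^2}$ for the root mean square over $v$ of the Euclidean or Frobenius norm. For a target $A(x)v$ and a context $x$, define
$$\mathrm{err}(T,x)=\|T(x,v)-A(x)v\|_{L^2},\qquad \mathrm{sens}(T,x)=\|\nabla T(x,v)\|_{L^2}.$$
The sensitivity is the first-order response of the output to isotropic noise in the values. The target itself has norm and sensitivity $\|A(x)\|_F$. For the matrix (1) we have $1\le\|A(x)\|_F\le e^{\|r\|_\infty}$. So for bounded relations, err is a relative error, and a stable approximation is one whose sensitivity is of order one. Finally, let
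$$\mathcal C_R(A,\varepsilon)=\min\big\{\|A'\|_F+R^{-1/2}\|A'\|_*:\ \|A'-A\|_F\le\varepsilon\big\}.$$

The construction has two stages. We first replace a linear map by a nonlinear one whose Jacobian has low rank. We then show that narrow Transformers can follow any such map.

Call $G:\Omega\to\mathbb R^n$ *$K$-tame of rank $R$* if it is bounded by $K$ and $K$-Lipschitz, and if, off a union of at most $K$ hyperplanes, it is $C^2$ with second derivative bounded by $K$ and $\operatorname{rank}\nabla G\le R$.

**Lemma 1.** *Let $A\in\mathbb R^{n\times n}$, let $R\ge2$ be an integer, and let $0<\delta<1$. There is a $K$-tame map $G$ of rank $2R+1$, with $K$ polynomial in $n$, $\|A\|_F$ and $1/\delta$, such that*
$$\|G(v)-Av\|_{L^2}\le\delta,\qquad \|\nabla G\|_{L^2}\le\|A\|_F+\frac{14\|A\|_*}{\sqrt R}+\delta .$$

The proof pushes $Av$ onto a low-dimensional skeleton of a randomly shifted grid, in the manner of the deformation theorem of Federer and Fleming (1960). The norm on the right is equivalent to the spectral $k$-support norm (McDonald et al., 2014). It also governs the variance of unbiased low-rank sampling (Wang et al., 2018).

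*Proof.* Assume $\nu=\|A\|_*>0$. Write $A=\sum_a\sigma_au_aw_a^\top$ with $\sigma_1\ge\sigma_2\ge\cdots$, keeping only the positive singular values, and put $y_a=\sigma_a\langle w_a,v\rangle$. Let
$$\eta=\frac{\delta}{\sqrt n},\qquad \theta_0=\frac{R\eta}{2e\nu}.$$
For each $a>R$ choose a shift $b_a\in[0,\eta)$. Let $c_a$ be the point of $b_a+\eta\mathbb Z$ nearest to $y_a$, and let $t_a=(y_a-c_a)/\sigma_a$. Let $\theta$ be the minimum of $\theta_0$ and the $(R+1)$-st smallest of the numbers $|t_a|$, or just $\theta_0$ if there are at most $R$ of them. The functions $|t_a|$ and $\theta$ are 1-Lipschitz in $v$. Where $\theta>0$, define
$$\tilde y_a=c_a+\frac\eta2\operatorname{clip}(t_a/\theta),\qquad G_0=\sum_{a\le R}y_au_a+\sum_{a>R}\tilde y_au_a ,$$
where clip is the projection onto $[-1,1]$.

For $a>R$ we have $\sigma_a\le\nu/R$. At a point where $c_a$ jumps, $|t_a|=\eta/(2\sigma_a)>\theta_0$, so $\tilde y_a=y_a$ from both sides. Hence $G_0$ is continuous on $\{\theta>0\}$. Also $|\tilde y_a-y_a|\le\eta/2$, so $\|G_0-Av\|\le\delta/2$.

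Almost everywhere, $\nabla\tilde y_a=0$ unless $|t_a|<\theta$. The latter holds for at most $R$ indices, and then $\|\nabla\tilde y_a\|\le\frac\eta2(1/\theta+|t_a|/\theta^2)\le\eta/\theta$. Therefore
$$\operatorname{rank}\nabla G_0\le2R,\qquad \|\nabla G_0\|_F^2\le\|A\|_F^2+R\eta^2/\theta^2. \tag{3}$$

Now draw the shifts independently and uniformly. For fixed $v$, the $|t_a|$ are independent and uniform on $[0,\eta/(2\sigma_a)]$. A union bound over sets of $R+1$ indices gives, for $0<\rho\le1$,
$$\mathbb P(\theta<\rho\theta_0)\le\frac{(2\rho\theta_0\nu/\eta)^{R+1}}{(R+1)!}=\frac{(\rho R/e)^{R+1}}{(R+1)!}\le\rho^{3}.$$
Thus $\mathbb E(\theta_0/\theta)^{5/2}\le1+\int_1^\infty u^{-6/5}\,du=6$. Fix shifts for which this bound holds on average over $v$. Since $\theta\le\theta_0$,
$$\mathbb E\,\frac{R\eta^2}{\theta^2}\le\frac{6R\eta^2}{\theta_0^2}=\frac{24e^2\nu^2}{R}\le\frac{(14\nu)^2}{R}. \tag{4}$$

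It remains to remove the singularity at $\theta=0$. For $\rho\le1/2$, set
$$G=\chi G_0,\qquad \chi=\min\{1,(\theta/(\rho\theta_0)-1)_+\}.$$
Then $\nabla G=\chi\nabla G_0+G_0\nabla\chi^\top$ has rank at most $2R+1$. By Markov's inequality, $\mathbb P(\theta<2\rho\theta_0)\le6(2\rho)^{5/2}$. With $M=\sup\|G_0\|\le\sqrt{3n}\,\|A\|_F+1$, this yields
$$\|G-G_0\|_{L^2}^2\le CM^2\rho^{5/2},\qquad \|G_0\nabla\chi^\top\|_{L^2}^2\le CM^2\rho^{1/2}/\theta_0^2 .$$
An inverse polynomial $\rho$ makes both at most $\delta^2/4$. Together with (3) and (4), this gives the two claimed inequalities.

The map $G$ is continuous. Its formula changes only where $y_a\in b_a+\frac\eta2\mathbb Z$, where $|t_a|=|t_{a'}|$, or where $|t_a|\in\{\theta_0,\rho\theta_0,2\rho\theta_0\}$. Within $\Omega$, these sets lie in polynomially many hyperplanes. Between them, the first two derivatives of $G$ are polynomially bounded, because $G$ vanishes unless $\theta\ge\rho\theta_0$. So $G$ is tame. ∎

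The next lemma combines staggered grids (Kolmogorov, 1957), local Taylor expansions (Yarotsky, 2017), digit encodings (Yun et al., 2020), and the use of tokens as parallel processors (Sanford et al., 2024). The digits are used only to choose a Taylor polynomial, which is why their sharp transitions do not harm the derivative.

**Lemma 2.** *There is an absolute constant $C_0$ with the following property. Let $|\mathcal X|=N$, $L\ge3$ and $b\ge1$. For each $x\in\mathcal X^n$, let $G_x$ be $K$-tame of rank $(L-2)b^2$. For every $0<\delta<1$ there is a Transformer of depth $L$ and width $C_0b$, with $\log B$ polynomial in $n$ and $\log(NK/\delta)$, such that*
$$\|T(x,\cdot)-G_x\|_{L^2}+\|\nabla T(x,\cdot)-\nabla G_x\|_{L^2}\le\delta\quad\text{for all }x .$$
*Its tokenwise maps can be taken to be MLPs shared across positions, with the position supplied as an input.*

*Proof.* Ranks never exceed $n$, so we may assume $b\le n$ and $L\le n+2$, leaving any other coordinates and layers idle. Let $R=(L-2)b^2$ and write $G=G_x$.

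*Step 1: a blend of nine affine maps.* Let $1/\tau>36$ be an integer, and put $k=\tau^{-3}$ and $\eta=2\sqrt3/k$. For $g=1,\dots,9$, grid $g$ cuts each coordinate axis at the points $\eta(\mathbb Z+g/9)$. Let $d_g(t)$ be the distance from $t$ to these points, in units of $\eta$.

Choose a smooth $\omega_g:\mathbb R\to[0,1]$ that equals 1 where $d_g\le\tau$ and 0 where $d_g\ge2\tau$, with $|\omega_g'|\le C/(\tau\eta)$. Choose a smooth $\zeta:\mathbb R\to[0,1]$ supported in $(-\frac12,\frac12)$ with $\zeta(0)=1$. Set
$$\nu_g(v)=\zeta\Big(\sum_j\omega_g(v_j)\Big),\qquad \pi_g=\nu_g\prod_{g'<g}(1-\nu_{g'}).$$
Then $\pi_g$ vanishes near the cuts of grid $g$, and $\|\nabla\pi_g\|\le Cn/(\tau\eta)$. Moreover $\sum_g\pi_g=1-\prod_g(1-\nu_g)$.

In each cell into which grid $g$ divides $\Omega$, pick an interior point off the hyperplanes of $G$. On that cell let $F_g$ be the first-order Taylor polynomial of $G$ at the chosen point. Define the smooth map
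$$T^*=\sum_{g=1}^9\pi_gF_g .$$

Let $E_1$ be the event that for every $g$ some coordinate has $d_g(v_j)\le2\tau$. These nine coordinates must be distinct, so $\mathbb P(E_1)\le(4n\tau)^9$. Outside the closed set $E_1$ some $\nu_g$ equals 1, and hence
$$T^*-G=\sum_g\pi_g(F_g-G).$$
Let $E_2$ be the event that $v$ is within distance $\sqrt n\,\eta$ of a hyperplane of $G$. A unit normal has a coordinate of size at least $n^{-1/2}$, so $\mathbb P(E_2)\le Kn\eta$.

Let $\lesssim$ hide factors polynomial in $n$ and $K$. Almost everywhere, $\|F_g-G\|\lesssim\eta$ and $\|\nabla F_g-\nabla G\|\lesssim1$. Outside $E_2$, Taylor's theorem improves these bounds to $\eta^2$ and $\eta$. Consequently
$$\|T^*-G\|+\|\nabla T^*-\nabla G\|_F\lesssim\begin{cases}\eta/\tau&\text{outside }E_1\cup E_2,\\ 1/\tau&\text{on }E_2\setminus E_1,\\ 1/(\tau\eta)&\text{on }E_1.\end{cases}$$
The mean square of the left side is therefore
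$$\lesssim\ \frac{\eta^2}{\tau^2}+\frac{\eta}{\tau^2}+\frac{\tau^9}{\tau^2\eta^2}\ \lesssim\ \tau .$$
So $T^*$ meets the claimed bound with $\delta/3$ in place of $\delta$, for some $\tau$ that is inverse polynomial in $n$, $K$ and $1/\delta$.

*Step 2: computing $T^*$ with exact averages.* Suppose for now that a head can give each position the average over its class, for any fixed partition of the positions. Multiplying by the class size turns averages into sums.

Number the objects $0,\dots,N-1$ and the intervals of each grid $0,\dots,k$. Let $q_g(t)$ be a smooth function, with derivative at most $C/(\tau\eta)$, that equals the number of the interval containing $t$ whenever $d_g(t)\ge\tau$. One head in the first layer gives every token the 19 sums
$$\sum_jN^{j-1}x_j,\qquad \sum_j(k+1)^{j-1}q_g(v_j),\qquad \sum_j\omega_g(v_j)\qquad(g=1,\dots,9).$$
The first is an integer identifying $x$. Those of the third kind determine the $\pi_g$. Whenever $\pi_g\ne0$, the sum of the second kind is an integer identifying the cell of grid $g$ that contains $v$.

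On that cell, $F_g(v)=y+PMv$, where $P\in\mathbb R^{n\times R}$, $M\in\mathbb R^{R\times n}$ and $y\in\mathbb R^n$ have polynomially bounded entries. Any table $\mathsf t$ indexed by pairs of integers has the smooth extension
$$(t,t')\mapsto\sum_{z,z'}\zeta(t-z)\zeta(t'-z')\,\mathsf t(z,z').$$
So each token can evaluate any entry of $y$, $P$ or $M$ by a smooth map, and the result is correct whenever $\pi_g\neq0$.

The product $PMv$ is computed as follows, for the nine grids in parallel. Split the positions into groups of size between $b$ and $2b$. Split the $R$ inner indices into chunks $I_{\ell,t}$ of size $b$, for $2\le\ell\le L-1$ and $1\le t\le b$.

- In layer 1, each token writes its value in its own slot of a vector of length $2b$, and a second head sums within groups. Every token of a group $J$ now holds $v_J$.
- Before layer $\ell\in\{2,\dots,L-1\}$, the $t$-th token of each group $J$ writes $M[I_{\ell,t},J]\,v_J$. A head sums over the $t$-th tokens of all groups, returning $(Mv)_{I_{\ell,t}}$. The token adds $P[J,I_{\ell,t}]\,(Mv)_{I_{\ell,t}}$ to an accumulator of length $2b$. Tokens with $t>b$ are idle.
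- In layer $L$, a head sums the accumulators within each group, returning $(PMv)_J$.

Token $i$ outputs $\sum_g\pi_g\cdot(y+PMv)_i=T_i^*$. An incorrect table entry is always multiplied by $\pi_g=0$. The width used is $O(b)$.

*Step 3: softmax and MLPs.* Give the classes of a partition distinct integer labels in $[n]$, and let $l_i$ be the label of position $i$. The two-dimensional inner product
$$\lambda(2l_il_j-l_j^2)=\lambda l_i^2-\lambda(l_i-l_j)^2$$
produces softmax weights within $ne^{-\lambda}$ of the exact average. These weights do not depend on the input.

For any choice of stochastic weights, the states in Step 2 and the first two derivatives of the maps applied to them are at most $\exp(\mathrm{poly}(n,\log(NK/\delta)))$. Since $L\le n+2$, the chain rule gives a bound of the same form on the derivatives of $T$ and $\nabla T$ with respect to the weights. A polynomial $\lambda$ therefore adds an error of at most $\delta/3$, and $\log B$ is polynomial.

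Finally, keep the position in one coordinate, and merge the maps $f_i^\ell$ over $i$ by the same smooth extension. Networks with one hidden layer and a smooth nonpolynomial activation are dense in $C^1$ on compact sets (Pinkus, 1999, Theorem 4.1). Replacing each map by a close enough network adds an error of at most $\delta/3$ and preserves the bound on $\log B$. ∎

**Theorem 1 (Stable approximation of attention).** *There are absolute constants $m_0$ and $C$ such that the following holds. Let $\mathcal X$ be a compact metric space and let $A:\mathcal X^n\to\mathbb R^{n\times n}$ be continuous, for example the matrix (1) of a continuous relation. For all $L\ge3$, $m\ge m_0$, $\varepsilon\ge0$ and $0<\delta<1$, there is a Transformer of depth $L$ and width $m$ such that, for every context $x$,*
$$\mathrm{err}(T,x)\le\varepsilon+\delta,\qquad \mathrm{sens}(T,x)\le C\,\mathcal C_{Lm^2}(A(x),\varepsilon)+\delta .$$

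*Proof.* Let $\delta'$ be a small constant multiple of $\delta$. The embedding rounds each object to a finite net of $N$ points. Choose the net so fine that the rounded context $\hat x$ satisfies $\|A(\hat x)-A(x)\|_*\le\delta'$. Then
$$\mathcal C_{Lm^2}(A(\hat x),\varepsilon)\le\mathcal C_{Lm^2}(A(x),\varepsilon)+2\delta'.$$
Take $m_0=3C_0$, $b=\lfloor m/C_0\rfloor$ and $R=\lfloor((L-2)b^2-1)/2\rfloor$. Then $R\ge2$ and $R\ge cLm^2$. For each $\hat x$, apply Lemma 1 to a minimizer in the definition of $\mathcal C_{Lm^2}(A(\hat x),\varepsilon)$. Apply Lemma 2 to the resulting maps, using the tolerance $\delta'$ in both lemmas. ∎

**Remark 1.** In this construction $\log B$ is polynomial in $n$, $\log(N/\delta)$ and $\log(2+\max_x\|A(x)\|_F)$. Also, $\|A\|_*\le\sqrt n\,\|A\|_F$, so the trace norm matters only when $Lm^2\le n$. In that range $\Gamma=O(\log n)$, as long as the logarithms just listed are polynomial in $n$.

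## 3 Optimality of the trace norm bound

We now show that Theorem 1 cannot be substantially improved. The *linear part* of a Transformer at a context $x$ is
$$\bar J=\mathbb E\,[T(x,v)v^\top].$$
The coordinates $v_j$ are orthonormal in $L^2$, so Bessel's inequality gives
$$\|\bar J-A(x)\|_F\le\mathrm{err}(T,x). \tag{5}$$
For a Lipschitz function $f$, integration by parts (Stein's identity) gives $\mathbb E[fv_j]=\mathbb E[\frac12(3-v_j^2)\,\partial_jf]$. Hence
$$\bar J=\tfrac32\,\mathbb E\big[\nabla T\cdot\operatorname{diag}(1-v_j^2/3)\big],\qquad \|\bar J\|_F\le\tfrac32\,\mathrm{sens}(T,x). \tag{6}$$

An accurate Transformer thus expresses the target as a weighted average of its Jacobians, although no single Jacobian need be close to the target. The next lemma shows that Jacobians can point in few directions, however large the MLPs are.

We use Warren's theorem (Warren, 1968) in the form given by Goldberg and Jerrum (1995): $q\ge D$ real polynomials of degree at most $k$ in $D$ variables realize at most $(8ekq/D)^D$ sign vectors in $\{-,0,+\}^q$. In particular, the bound $(8ekq)^D$ holds for every $q\ge1$.

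**Lemma 3.** *For all $n,m,L,B$ there is a set $\mathcal N$ of at most $\exp(CnLm^2\Gamma)$ matrices of Frobenius norm at most 1 with the following property. Let $T$ have width $m$, depth $L$ and magnitude at most $B$. For every context, almost every $v$, and every diagonal matrix $\Delta$ with entries in $[0,1]$, the matrix*
$$\frac{\nabla T\cdot\Delta}{\|\nabla T\|_F+2^{-n}} \tag{7}$$
*is within Frobenius distance $1/n$ of $\mathcal N$.*

*Proof.* Pad the projections with zero rows. There are at most $4^{mL}$ ways to divide the rows among heads, so we may fix one.

*A polynomial description.* All states are Lipschitz in $v$. By Rademacher's theorem they are all differentiable at almost every $v$. Fix such an interior point, and put $u=(h_i^{\ell-1},o_i^\ell)$. The Lipschitz condition gives
$$\|\nabla h_i^\ell\,w\|\le B\,\|\nabla u\,w\|\quad\text{for every direction }w.$$
Hence $\nabla h_i^\ell=E_i^\ell\,\nabla u$ for an $m\times2m$ matrix $E_i^\ell$ of operator norm at most $B$. Indeed, the identity defines $E_i^\ell$ on the range of $\nabla u$, and we extend it by zero. This does not require $f_i^\ell$ to be differentiable.

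The differential of the output of a head is
$$\sum_j\alpha_{ij}\Big[W_V\,dh_j+\Big(dz_{ij}-\sum_l\alpha_{il}\,dz_{il}\Big)W_Vh_j\Big],$$
where $dz_{ij}=\langle W_Q\,dh_i,W_Kh_j\rangle+\langle W_Qh_i,W_K\,dh_j\rangle$.

Let $\vartheta$ list the following numbers:

- the entries of the $E_i^\ell$, the vectors $\partial h_i^0/\partial v_i$, the projections, the states, and $\Delta$;
- the scalar $(\|\nabla T\|_F+2^{-n})^{-1}$, which is at most $2^n$;
- the normalizer $\log\sum_le^{z_{il}}$ of each head at each position.

Their number is $D\le CnLm^2$. Each entry of (7) is a fixed polynomial in $\vartheta$ and the attention weights, in which the normalizers do not appear. It has total degree $O(L)$, degree at most 2 in each attention weight, and coefficients whose absolute values sum to at most $(nm)^{CL}$. Therefore, changing the attention weights by at most $\kappa$ within $[0,1]$ changes an entry by at most
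$$2^n(nmB)^{CL}\kappa. \tag{8}$$

*Eliminating the attention weights.* There are too many attention weights to treat them as free parameters. But each equals $e^{-t}$, where $t\ge0$ is a normalizer minus a score, and so is a polynomial of degree at most 4 in $\vartheta$.

Following Cody et al. (1969), replace $e^{-t}$ by $1/e_p(t)$, where $e_p(t)=\sum_{j\le p}t^j/j!$. For $0\le t\le p/6$,
$$0\le\frac1{e_p(t)}-e^{-t}\le\frac{t^{p+1}}{(p+1)!}\le2^{-p}.$$
For $t>p/6$ the difference is at most $1/e_p(p/6)\le2e^{-p/6}$. By (8), some $p=O(n+L\log(nmB))$ makes the change in every entry of (7) at most $1/(3n^2)$.

After the replacement, entry $(i,j)$ is a rational function $P_{ij}(\vartheta)/P_0(\vartheta)$. Here $P_0$ is the product of the $e_p(t)^2$ over the at most $n^2mL$ attention weights. It is positive at the parameters under consideration, and all degrees are $O(pn^2mL)$.

*Counting.* Consider the $O(n^4)$ polynomials $P_{ij}-\mu P_0$, where $\mu$ ranges over the multiples of $1/(3n^2)$ in $[-2,2]$. By Warren's theorem they realize at most $\exp(CD\Gamma)$ sign vectors. Two matrices (7) with the same sign vector differ by at most $1/n^2$ in each entry. Let $\mathcal N$ contain one matrix (7) for each sign vector that occurs. ∎

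**Lemma 4.** *Let $Z$ be a random $n\times n$ matrix with $\|Z\|_F\le\sqrt n$, and suppose that*
$$\mathbb P(\langle Z,M\rangle>t)\le e^{-nt^2/12}\quad\text{whenever }t>0\text{ and }\|M\|_F\le1. \tag{9}$$
*With probability at least $1-e^{-2n}$, every Transformer, of any width, depth and magnitude, satisfies at every context*
$$\langle Z,\bar J\rangle\le Cm\sqrt{L\Gamma}\,\big(\mathrm{sens}(T,x)+2^{-n}\big).$$

The Transformer may be chosen after $Z$ is known.

*Proof.* We may round $\log B$ up to an integer. For fixed $m,L,B$, take $t=Cm\sqrt{L\Gamma}$ with $C$ large. By (9) and Lemma 3, the probability that $\max_{M\in\mathcal N}\langle Z,M\rangle>t$ is at most
$$e^{-3nLm^2\Gamma}\le e^{-2n}(nmL\log B)^{-n}.$$
The sum over $m$, $L$ and $\log B$ is at most $e^{-2n}$.

Outside this event, the inner product of $Z$ with any matrix (7) is at most $t+1$. Take $\Delta=\operatorname{diag}(1-v_j^2/3)$, multiply by the denominator of (7), and average over $v$ using (6). ∎

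**Theorem 2 (Optimality for every spectrum).** *Fix an orthonormal basis $w_1,\dots,w_n$ of $\mathbb R^n$ and a unit vector $u_1$. Complete $u_1$ to an orthonormal basis $u_1,\dots,u_n$ uniformly at random. With probability at least $1-e^{-n}$, the following holds simultaneously for all $\sigma_1,\dots,\sigma_n\ge0$, all $\varepsilon\ge0$ and all Transformers. If $A(x)=\sum_a\sigma_au_aw_a^\top$ and $\mathrm{err}(T,x)\le\varepsilon$, then*
$$\mathrm{sens}(T,x)+2^{-n}\ \ge\ c\,\mathcal C_{Lm^2\Gamma}(A(x),\varepsilon)\ \ge\ \frac{c}{\sqrt\Gamma}\,\mathcal C_{Lm^2}(A(x),\varepsilon).$$

*Proof.* For $q\in\{\pm1\}^{n-1}$, let $Z_q=\sum_{a\ge2}q_au_aw_a^\top$. In fixed bases of $w_1^\perp$ and $u_1^\perp$, this is a uniformly random orthogonal matrix $O$ of size $n'=n-1$.

We verify (9) by a standard Gaussian comparison (cf. Tropp, 2012). A standard Gaussian $n'\times n'$ matrix has polar decomposition $Y=O|Y|$ with independent factors, and $\mathbb E|Y|=\mu I$ for a scalar $\mu$. We have $\mathbb E\operatorname{tr}|Y|^2=n'^2$ and $\mathbb E\operatorname{tr}|Y|^4\le3n'^3$, so Hölder's inequality gives $\mu\ge\sqrt{n'/3}$. Since $\mathbb E[Y\mid O]=\mu O$, Jensen's inequality gives, for $\|M\|_F\le1$,
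$$\mathbb E\,e^{\lambda\mu\langle O,M\rangle}\le\mathbb E\,e^{\lambda\langle Y,M\rangle}\le e^{\lambda^2/2}.$$
This implies (9). So the conclusion of Lemma 4 holds for all the $Z_q$ with probability at least $1-2^ne^{-2n}\ge1-e^{-n}$.

Let $\sigma_a'=u_a^\top\bar Jw_a$ and $A'=\sum_a\sigma_a'u_aw_a^\top$. This is the orthogonal projection of $\bar J$ onto a subspace containing $A(x)$. By (5) and (6),
$$\|A'-A(x)\|_F\le\varepsilon,\qquad \|A'\|_F\le\tfrac32\,\mathrm{sens}(T,x).$$
Choosing $q_a$ to be the sign of $\sigma'_a$, we also obtain
$$\|A'\|_*=|\sigma_1'|+\langle Z_q,\bar J\rangle\le Cm\sqrt{L\Gamma}\,\big(\mathrm{sens}(T,x)+2^{-n}\big).$$
Using $A'$ in the definition of $\mathcal C_{Lm^2\Gamma}$ proves the first inequality. The second holds because $\Gamma\ge1$. ∎

**Remark 2.** Theorem 2 covers softmax attention matrices with spectra of every shape. Take $u_1=w_1=\mathbf 1/\sqrt n$ and $\sigma_1=1$, and scale the other singular values so that all entries are positive. The result is the matrix (1) of the relation $r(x_i,x_j)=\log A_{ij}$ on $n$ distinct objects.

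By rotation invariance, the theorem also covers the unnormalized matrix $[\langle\phi(x_i),\psi(x_j)\rangle]$ when $\psi$ is fixed and the $\phi(x_i)$ are independent centered Gaussian vectors with any common covariance. Some genericity is necessary, since the identity matrix has a large trace norm and needs no attention at all.

## 4 Connection to reproducing kernels and smoothness

Altabaa and Lafferty single out the relations $r(x,y)=\langle\Phi(x),\Psi(y)\rangle$ with continuous feature maps into a Hilbert space. These include all Mercer kernels. Truncating the features gives an inner product whose dimension depends on the accuracy. The trace norm, however, stays bounded.

**Corollary 1 (Hilbert space features).** *Let $r(x,y)=\langle\Phi(x),\Psi(y)\rangle$, where $\Phi,\Psi$ are continuous maps from a compact metric space into a Hilbert space and $\|\Phi\|^2,\|\Psi\|^2\le\gamma$. For every $n$ and every $\varepsilon>0$, a Transformer of depth 3 and width $m_0$ approximates attention with $r$ on every context with error at most $\varepsilon$ and sensitivity at most $Ce^{2\gamma}$.*

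*Proof.* The number $e^{r(x,y)}$ is the inner product of $\bigoplus_{k\ge0}\Phi(x)^{\otimes k}/\sqrt{k!}$ and $\bigoplus_{k\ge0}\Psi(y)^{\otimes k}/\sqrt{k!}$. Both vectors have norm at most $e^{\gamma/2}$. The denominators in (1) are at least $ne^{-\gamma}$. Hence $A(x)$ is a product of two operators with Hilbert–Schmidt norms at most $e^{3\gamma/2}/\sqrt n$ and $e^{\gamma/2}\sqrt n$. It follows that $\|A(x)\|_*\le e^{2\gamma}$, and Theorem 1 applies. ∎

For general continuous relations the curse of dimensionality remains, and we can find its exponent. Let $\mathcal X=[0,1]^d$ and $s>0$. Let $\mathcal H^s$ be the set of relations whose partial derivatives of order at most $\lceil s\rceil-1$ are bounded by 1, those of the top order being Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant 1. Define
$$D_s(\varepsilon)=\begin{cases}\varepsilon^{1-d/(2s)},&s<d/2,\\ \log(2/\varepsilon),&s=d/2,\\ 1,&s>d/2.\end{cases}$$

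**Theorem 3 (Hölder relations).** *The following hold with constants depending only on $d$ and $s$.*

*(a) For all $r\in\mathcal H^s$, $n$, $0<\varepsilon<1$, $L\ge3$ and $m\ge m_0$, there is a Transformer of depth $L$ and width $m$ such that, for every context,*
$$\mathrm{err}(T,x)\le\varepsilon,\qquad \mathrm{sens}(T,x)\le C\Big(1+\frac{D_s(\varepsilon)}{m\sqrt L}\Big).$$

*(b) Let $s<d/2$. For every small $\varepsilon$ there are a length $n\asymp\varepsilon^{-d/s}$ and a relation $r\in\mathcal H^s$ with the following property. For a set of contexts whose Lebesgue measure tends to 1 as $\varepsilon\to0$, every Transformer with $\mathrm{err}(T,x)\le\varepsilon$ has*
$$\mathrm{sens}(T,x)\ge c\Big(1+\frac{D_s(\varepsilon)}{m\sqrt{L\Gamma}}\Big).$$

*Proof.* (a) The function $e^r$ lies in a constant multiple of $\mathcal H^s$. Its Taylor polynomials in the second argument, on dyadic cubes of side $2^{-j}$, form a kernel of rank at most $C2^{jd}$ that is uniformly within $C2^{-js}$ of $e^r$. Put this kernel in the numerator of (1), keep the denominators, and call the matrix $A_j$.

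The denominators are at least $n/e$, so $\|A(x)-A_j\|_F\le C2^{-js}$. The difference $A_j-A_{j-1}$ has rank at most $C2^{jd}$, and therefore trace norm at most $C2^{j(d/2-s)}$. Also $\|A_0\|_*\le C$. Stop at the first $j$ for which the error bound is at most $\varepsilon/2$. Summing the differences gives $\|A_j\|_*\le CD_s(\varepsilon)$, while $\|A_j\|_F\le C$. Now apply Theorem 1 with both tolerances equal to $\varepsilon/2$.

(b) Divide $\mathcal X$ into $n=k^d$ cubes of side $1/k$. The *core* of a cube is the concentric cube of half its side. Let $\varphi_1,\dots,\varphi_n$ be rescaled copies of one smooth bump with values in $[0,1]$, each supported inside its cube and equal to 1 on the core. For independent uniform signs $\xi_{ab}$, let
$$r(x,y)=\beta\sum_{a,b}\xi_{ab}\varphi_a(x)\varphi_b(y),\qquad \beta=c_1k^{-s}.$$
For a small $c_1\le1$, every such relation belongs to $\mathcal H^s$.

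A uniform context of length $n$ meets at least $2^{-d-1}n$ cores in expectation. By the bounded differences inequality, it meets at least $\rho n$ cores with probability $1-o(1)$, where $\rho=2^{-d-2}$. Fix such a context. Let $I$ contain one position from each occupied core, and let $a(i)$ be the cube of position $i$. Define
$$Z_{ij}=\xi_{a(i)a(j)}/\sqrt n\ \text{ for }i,j\in I,\qquad Z_{ij}=0\ \text{ otherwise}.$$
Then $\|Z\|_F\le\sqrt n$, and Hoeffding's inequality gives (9).

Because $s<d/2$, the quantity $\beta^2n$ grows as a power of $n$. By Hoeffding's inequality again, with probability $1-o(1)$ every $i\in I$ satisfies
$$\sum_{j\in I}\xi_{a(i)a(j)}\ge-\tfrac12|I|\tanh\beta .$$
For a sign $\xi$ we have $\xi e^{\beta\xi}=\sinh\beta+\xi\cosh\beta$. The denominators in (1) are at most $en$. Therefore
$$\langle Z,A(x)\rangle\ge\frac{|I|}{\sqrt n}\cdot\frac{|I|\sinh\beta}{2en}\ge\frac{\rho^2\beta}{2e}\sqrt n .$$

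Let $k$ be the largest integer with $\rho^2\beta/(2e)\ge2\varepsilon$, so that $n\asymp\varepsilon^{-d/s}$. If $\mathrm{err}(T,x)\le\varepsilon$, then (5) gives $\langle Z,\bar J\rangle\ge\varepsilon\sqrt n\ge cD_s(\varepsilon)$. On the event of Lemma 4 it follows that
$$\mathrm{sens}(T,x)+2^{-n}\ge\frac{cD_s(\varepsilon)}{m\sqrt{L\Gamma}}.$$
Since $\|A(x)\|_F\ge1$, (5) and (6) also give $\mathrm{sens}(T,x)\ge\frac23(1-\varepsilon)$. This absorbs the term $2^{-n}$ and supplies the constant term.

The events used have joint probability $1-o(1)$ over the context and the signs. By Fubini's theorem, some fixed choice of signs works for a set of contexts of measure $1-o(1)$. ∎

**Remark 3.** At the context length in (b), and in the relevant range $Lm^2\le n$, the networks of (a) have $\Gamma=O(\log(1/\varepsilon))$ by Remark 1. The two bounds therefore agree up to a factor $\sqrt{\log(1/\varepsilon)}$. For Lipschitz relations in dimension $d\ge3$, a stable Transformer of constant depth needs width about $\varepsilon^{1-d/2}$, and this width suffices at every context length. The single inner product of Altabaa and Lafferty has dimension of order $\varepsilon^{-d}$.

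## 5 Application: Analysis of a standard attention head

The hard relations above were chosen at random. The randomness can instead come from the context, which gives a lower bound for the usual scaled dot product. Let an object be a pair $x=(q,k)\in\{\pm1\}^d\times\{\pm1\}^d$, and let
$$r\big((q,k),(q',k')\big)=\langle q,k'\rangle/\sqrt d .$$
An embedding can store such an object without loss in a single coordinate, so the obstacle below is not a loss of information about the objects.

**Theorem 4.** *Let $d\le n$, and draw the objects independently and uniformly. With probability $1-O(1/n)$ over the context, every Transformer with $\mathrm{err}(T,x)\le1/2$ satisfies*
$$\mathrm{sens}(T,x)^2\cdot Lm^2\ \ge\ \frac{c\,d}{\Gamma}.$$

*Proof.* Let $Q,K\in\{\pm1\}^{n\times d}$ have the queries and keys as rows, and let $z=QK^\top/\sqrt d$. The entries in a row of $z$ are independent copies of a normalized sum $S$ of $d$ signs. This variable satisfies
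$$\mathbb ES^2=1,\qquad \frac{\mathbb E\,Se^S}{\mathbb E\,e^S}=\sqrt d\,\tanh(d^{-1/2})\ge\tanh1>0.76 .$$
The fourth moments of $S^2$, $e^S$ and $Se^S$ are bounded uniformly in $d$. Each of the corresponding row averages is thus within any fixed tolerance of its mean with probability $1-O(n^{-2})$. A union bound over the rows shows that, with probability $1-O(1/n)$,
$$\langle z,A(x)\rangle\ge0.75\,n,\qquad \|z\|_F\le1.1\,n .$$
By (5), an error of at most $1/2$ then implies $\langle z,\bar J\rangle\ge0.2\,n$.

With probability at least $1-2e^{-n}$, the operator norm of $K$ is at most $C_1\sqrt n$ (Vershynin, 2018, Theorem 4.4.5). Condition on such a $K$, and set $Z=QK^\top/(C_1n)$. Then $\|Z\|_F\le\sqrt d\le\sqrt n$. For $\|M\|_F\le1$,
$$\langle Z,M\rangle=\langle Q,MK\rangle/(C_1n)$$
is a combination of independent signs whose coefficient vector has norm at most $n^{-1/2}$. So (9) holds. Lemma 4 now gives
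$$0.2\sqrt d/C_1\le\langle Z,\bar J\rangle\le Cm\sqrt{L\Gamma}\,\big(\mathrm{sens}(T,x)+2^{-n}\big).$$
Finally, $\mathrm{sens}(T,x)\ge1/3$ by (5) and (6), which absorbs the term $2^{-n}$. ∎

**Remark 4.** The same concentration argument, applied to $e^{2S}$, gives $\|A(x)\|_F\le C$ and hence $\|A(x)\|_*\le C\sqrt n$. By Theorem 1, the bound in Theorem 4 is sharp up to the factor $\Gamma$ when $d$ is proportional to $n$, $L\ge3$, $m\ge m_0$ and $Lm^2\le n$.

## 6 Discussion

The upper and lower bounds have one explanation. A network approximates a linear map when its Jacobians average to that map. The Jacobians of a Transformer can take any value of rank about $Lm^2$, and they have too few parameters to do much more against a generic target. Averaging matrices of low rank leads to the trace norm. This gives the Hilbert space feature maps of Altabaa and Lafferty a quantitative role: their norms bound the sensitivity regardless of their dimension.

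The results have limits. Sensitivity is measured in mean square and with respect to the values only. This makes the lower bounds stronger, but the construction does not control the worst-case Lipschitz constant or the response to changes in the objects. It also uses very large MLPs and high precision, so its purpose is to locate the true limit and it is not a practical design. The lower bounds require generic singular vectors, a random relation or a random context, and they do not determine the cost of every individual attention matrix.

Several questions remain open. We do not know whether the factor $\sqrt\Gamma$, and with it the dependence on $\log\log B$, can be removed. The order of the optimal sensitivity is also undetermined at $s=d/2$, and for a softmax head of dimension much smaller than $n$. Finally, hard retrieval by a preorder has an attention matrix with one nonzero entry in each row. Such matrices are too few for Lemma 3 to exclude them, so lower bounds for that problem will need a different argument.
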